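\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[body={16.4cm,22cm}]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Sharp dependence on the ordering cone of Fletcher-Reeves-type conjugate gradient methods for vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the convergence of the three-term Fletcher-Reeves, conjugate descent and Dai-Yuan methods for vector optimization depends on the ordering cone. Let $E$ be a closed, convex, normal cone with nonempty interior in a Banach space of dimension at least two. The norm and the steepest descent direction are normalized by an interior point of $E$. Let $H_E(N)$ be the infimum of $\|y_1+\dots+y_N\|$ over $y_i\in E$ with $\|y_i\|=1/i$. Consider objectives with $L$-Lipschitz Jacobian and initial gap $\Delta$, and generalized Wolfe steps with Armijo parameter at most $1/2$. The worst-case value of the smallest squared criticality measure in $N$ iterations is $\Theta(L\Delta/H_E(N))$, with constants independent of the cone. The methods converge on all such problems if and only if $E$ contains no sequence with $\|y_i\|=1/i$ and bounded partial sums. For the nonnegative cone of $C[0,1]$, the Fletcher-Reeves method with exact line search fails even on a strongly convex problem in two variables. In contrast, if the level set is bounded, the three-term Polak-Ribi\`ere-Polyak method of Lin and Du reaches accuracy $\varepsilon$ in $O(\varepsilon^{-4})$ iterations, uniformly over all these cones.
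\end{abstract}

\section{Introduction}

A nonlinear conjugate gradient (CG) method minimizes a smooth function $F:\R^n\to\R$ through the iteration
$$x^{k+1}=x^k+\alpha_kd^k,\qquad d^0=-\nabla F_0,\qquad d^k=-\nabla F_k+\beta_kd^{k-1},$$
where $\nabla F_k:=\nabla F(x^k)$. Four classical choices of $\beta_k$ concern us:
$$\begin{aligned}
&\text{Fletcher-Reeves (FR) \cite{FR}:}&&\|\nabla F_k\|^2/\|\nabla F_{k-1}\|^2;\\
&\text{conjugate descent (CD) \cite{Fl}:}&&-\|\nabla F_k\|^2/\ip{\nabla F_{k-1}}{d^{k-1}};\\
&\text{Dai-Yuan (DY) \cite{DY}:}&&\|\nabla F_k\|^2/\ip{\nabla F_k-\nabla F_{k-1}}{d^{k-1}};\\
&\text{Polak-Ribi\`ere-Polyak (PRP) \cite{PR}:}&&\ip{\nabla F_k}{\nabla F_k-\nabla F_{k-1}}/\|\nabla F_{k-1}\|^2.
\end{aligned}$$
We call the first three the FR-type parameters. In scalar optimization their convergence theory requires less of the problem. With a suitable Wolfe line search, it suffices that $F$ be bounded below and have a Lipschitz gradient (see, e.g., \cite{Al,DY}). The PRP method may cycle \cite{Po84}. Gilbert and Nocedal \cite{GN} proved convergence for its nonnegative part on bounded level sets, and neither restriction can be dropped \cite{Dai}. Three-term CG methods \cite{ZZL,NYF} add a correction to $d^k$ which makes it a sufficient descent direction for every step size.

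Vector optimization is the problem
\begin{equation}\label{P}
\min_E~\Phi(x),\qquad x\in X,
\end{equation}
where $\Phi$ takes values in a space $Y$ ordered by a convex cone $E$. The orthant $\R^m_+$ gives multiobjective optimization, and the positive semidefinite cone gives matrix-valued criteria. The nonnegative cone of $C(T)$ gives one objective for each scenario in a compact set $T$. The steepest descent direction $\vartheta(x)$ for a general cone in $\R^m$ was introduced in \cite{DS}. Descent methods with an infinite-dimensional image space were studied in \cite{BIS,CY}.

Lucambio P\'erez and Prudente \cite{LP18} brought CG methods to vector optimization. Their results for the FR and DY parameters required a damping factor smaller than one. They recently removed this factor, for every closed, convex, pointed cone with nonempty interior in $\R^m$ \cite{LP26}. Their proof rests on the fact that a bounded monotone sequence in $\R^m$ has finite length. Lin and Du \cite{LD} proposed a three-term PRP method and proved its convergence for finitely generated cones. They also asked whether other three-term methods keep their scalar properties in the vector setting.

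These convergence theorems are asymptotic, and they read the same for every cone they cover. They do not show whether the cone affects the speed of a CG method, or whether it can prevent convergence. We show that for FR-type methods it does both, and we identify the responsible quantity:
$$H_E(N):=\inf\big\{\|y_1+\dots+y_N\|:\ y_i\in E,\ \|y_i\|=1/i\big\}.$$

We work with normal cones with nonempty interior, normalized as in Sect.~2, and with the third term and the generalized Wolfe line search of \cite{LD}. The Jacobian is $L$-Lipschitz and the initial gap is at most $\Delta$. The main results are as follows.
\begin{itemize}
\item Let $\dim Y\ge2$ and let the Armijo parameter be at most $1/2$. For the three-term FR, CD and DY methods, the worst-case value of $\min_{k<N}\|\vartheta(x^k)\|^2$ is
$$\Theta\big(L\Delta/H_E(N)\big),$$
with constants that depend only on the line search parameters (Theorem \ref{main}). For small $\varepsilon$, the number of iterations needed to reach $\|\vartheta(x^k)\|<\varepsilon$ is therefore $\exp\Theta(mL\Delta/\varepsilon^2)$ in the worst case, both for $\R^m_+$ and for the $m\times m$ semidefinite cone. For the second-order cone the exponent does not grow with the dimension.

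\item Under the same assumptions, these methods converge on all problems ordered by $E$ if and only if $E$ contains no sequence with $\|y_i\|=1/i$ and bounded partial sums. This condition is strictly weaker than the existence of a bounded base of $E$, which is the property used in \cite{LP26}. The counterexamples use exact steps, so they also apply to the classical two-term methods.

\item For a class of cones that includes the nonnegative cone of $C[0,1]$, the FR method with exact line search fails on a problem in $\R^2$ whose objectives are uniformly strongly convex and have a common minimizer (Theorem \ref{convex}).

\item If the level set is bounded, the three-term PRP method of \cite{LD} needs $O(\varepsilon^{-4})$ iterations, and the bound does not involve the cone (Theorem \ref{prp}).
\end{itemize}
Thus, on bounded level sets, the guarantee for the PRP method survives the passage to general cones, while the guarantees for the FR-type methods do not.

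Three earlier ideas enter the proofs. The recurrence in Lemma \ref{split} adapts the weights and the cross-term estimate of \cite[Sect.~4]{LP26}. Theorem \ref{prp} makes the argument of \cite{GN,LD} quantitative. Theorem \ref{convex} starts from Powell's observation \cite{Po77} that the FR method can spiral slowly on a radial function.

Sect.~2 fixes the setting. Sect.~3 defines the search directions and estimates $H_E$ for several cones. Sect.~4 contains the upper bounds, and Sect.~5 contains the lower bounds and the counterexamples. Sect.~6 lists some remaining questions.

\section{Preliminaries}

Let $X$ be a real Hilbert space and $Y$ a real Banach space. Let $E\subset Y$ be a closed, convex and pointed cone, and fix $\xi\in\operatorname{int}(E)$. We write $y\preceq y'$ if $y'-y\in E$. We assume that $E$ is normal, which here means that $\{y:-\xi\preceq y\preceq\xi\}$ is bounded. This is automatic if $\dim Y<\infty$. Then
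$$\|y\|:=\min\{t\ge0:-t\xi\preceq y\preceq t\xi\}$$
is an equivalent norm on $Y$, and it is the norm used throughout. Let $E^*$ be the dual cone and put
$$V:=\{v\in E^*:\|v\|=1\}=\{v\in E^*:\ip v\xi=1\}.$$
The set $V$ is convex and weak$^*$ compact, and (see \cite[Chap.~II]{Alf})
$$E=\{y:\ip vy\ge0\ \ \forall v\in V\},\qquad \|y\|=\max_{v\in V}|\ip vy|.$$
In particular, $0\preceq y\preceq y'$ implies $\|y\|\le\|y'\|$.

\begin{remark}
For $E=\R^m_+$ and $\xi=(1,\dots,1)^T$, the set $V$ is the convex hull of the canonical basis. The definitions below are then the usual ones of multiobjective optimization.
\end{remark}

Let $\Phi:X\to Y$ be continuously differentiable, with Jacobian $J\Phi$, and put $f_v:=\ip v{\Phi(\cdot)}$ for $v\in V$. As in \cite{DS}, define
$$\lambda(x,d):=\max_{v\in V}\ip{\nabla f_v(x)}d,\qquad
\vartheta(x):=\arg\min_{d\in X}\Big\{\lambda(x,d)+\frac{\|d\|^2}2\Big\}.$$
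The point $x$ is $E$-Pareto critical if and only if $\vartheta(x)=0$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[\rm(i)] The function $\lambda(x,\cdot)$ is sublinear. If $J\Phi$ is $L$-Lipschitz, then each $\nabla f_v$ is $L$-Lipschitz and $\lambda(\cdot,d)$ is $L\|d\|$-Lipschitz.
\item[\rm(ii)] The vector $-\vartheta(x)$ is the element of least norm of $\{\nabla f_v(x):v\in V\}$, and $\lambda(x,\vartheta(x))=-\|\vartheta(x)\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from the definitions. The set in (ii) is $J\Phi(x)^*V$, which is convex and weakly compact. Its element $g$ of least norm satisfies $\ip{\nabla f_v(x)}g\ge\|g\|^2$ for all $v\in V$, so $\lambda(x,-g)=-\|g\|^2$. For $d\ne-g$ we have $\lambda(x,d)+\|d\|^2/2\ge\ip gd+\|d\|^2/2>-\|g\|^2/2$. Hence $\vartheta(x)=-g$.
\end{proof}

\begin{definition}[\cite{LP18,LD}]
Let $0<\rho<\sigma<1$, $\mu\ge0$ and $\lambda(x,d)<0$. A step size $\alpha>0$ is \emph{exact} if $\lambda(x+\alpha d,d)=0$. It satisfies the \emph{generalized Wolfe conditions} if
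\begin{align}
&\Phi(x+\alpha d)\preceq\Phi(x)+\rho\alpha\lambda(x,d)\xi,\label{W1}\\
&\sigma\lambda(x,d)\le\lambda(x+\alpha d,d)\le-\mu\lambda(x,d).\label{W2}
\end{align}
\end{definition}
The case $\mu=\sigma$ gives the strong Wolfe conditions. An exact step satisfies \eqref{W2} for all $\sigma$ and $\mu$.

\section{Three-term CG methods and the harmonic profile of a cone}

Write $\vartheta^k:=\vartheta(x^k)$. The vector forms of the four parameters are \cite{LP18}
$$\begin{aligned}
\beta_k^{FR}&=\frac{\|\vartheta^k\|^2}{\|\vartheta^{k-1}\|^2},&
\beta_k^{DY}&=\frac{\|\vartheta^k\|^2}{\lambda(x^k,d^{k-1})-\lambda(x^{k-1},d^{k-1})},\\
\beta_k^{CD}&=\frac{\|\vartheta^k\|^2}{-\lambda(x^{k-1},d^{k-1})},\qquad&
\beta_k^{PRP+}&=\max\Big\{0,\frac{\lambda(x^{k-1},\vartheta^k)-\lambda(x^k,\vartheta^k)}{\|\vartheta^{k-1}\|^2}\Big\}.
\end{aligned}$$
We combine each of them with the third term that \cite{LD} introduced for $\beta_k^{PRP+}$:
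\begin{equation}\label{dir}
d^0=\vartheta^0,\qquad d^k=\vartheta^k+\beta_kd^{k-1}+\beta_k\frac{|\lambda(x^k,d^{k-1})|}{\|\vartheta^k\|^2}\,\vartheta^k\quad(k\ge1).
\end{equation}
As in \cite{LD}, Lemma \ref{basic} gives, for any $\beta_k\ge0$,
\begin{equation}\label{desc}
\lambda(x^k,d^k)\le-\|\vartheta^k\|^2+\beta_k\lambda(x^k,d^{k-1})-\beta_k|\lambda(x^k,d^{k-1})|\le-\|\vartheta^k\|^2.
\end{equation}
After an exact step the third term vanishes, and \eqref{dir} is the classical two-term direction.

The line search controls only the objective that decreases most slowly. An objective that decreases faster can tilt $\vartheta^k$ towards $d^{k-1}$ and so lengthen the search direction. The next definition measures how much a cone allows different objectives to take this role in turn.

\begin{definition}
A finite or infinite sequence $y_1,y_2,\ldots$ in $E$ is \emph{harmonic} if $\|y_i\|=1/i$ for all $i$. The \emph{harmonic profile} $H_E(N)$ is the infimum of $\|y_1+\dots+y_N\|$ over harmonic sequences of length $N$. The cone $E$ \emph{contains a bounded harmonic series} if some infinite harmonic sequence has bounded partial sums. An infinite harmonic sequence is \emph{block summable} if
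$$\sum_{j\ge0}\Big\|\sum_{2^j\le i<2^{j+1}}y_i\Big\|<\infty.$$
\end{definition}

With $S_N:=\sum_{i\le N}1/i$, we always have $1\le H_E(N)\le S_N$. A block summable sequence has bounded partial sums. By the theorem of Dvoretzky and Rogers \cite{DR}, every infinite-dimensional Banach space contains an unconditionally convergent series with $\|y_i\|=1/i$. The restriction that matters here is that the terms lie in $E$.

\begin{example}\label{e1}
Suppose that $E$ has a bounded base, that is, some $w\in Y^*$ satisfies $\|y\|\le\ip wy$ on $E$. Then $H_E(N)\ge S_N/\ip w\xi$.

This covers $\dim Y=m$ with $2\le m<\infty$. Indeed, the centroid $\bar v$ of the $(m-1)$-dimensional convex body $V$ satisfies $\bar v+(\bar v-v)/(m-1)\in V$ for all $v\in V$ \cite{BF}. Hence $w=m\bar v$ is admissible, and $H_E(N)\ge S_N/m$.
\end{example}

\begin{example}\label{e2}
Let $E$ be $\R^m_+$ with $\xi=(1,\dots,1)^T$, or the cone of $m\times m$ positive semidefinite matrices with $\xi=I$. Then
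$$\max\{1,S_N/m\}\le H_E(N)\le1+S_N/m.$$
For the lower bound, let $w$ be the sum of the coordinates or the trace. For the upper bound, write $\xi=c_0+\dots+c_{m-1}$ with $c_l\in E$ of norm one, and put $y_i=c_{i\bmod m}/i$. Each $c_l$ then has total coefficient at most $1+S_N/m$. By Example \ref{e1}, the orthant has the smallest profile in its dimension, up to a factor $2$.

The same bounds hold with $m=2$ for the second-order cone $\{(t,z):t\ge\|z\|_2\}$ of any dimension at least two. Here $\xi=(1,0)$ and $\ip w{(t,z)}=2t$, and $c_0,c_1$ are $(1,\pm u)/2$ for a unit vector $u$.
\end{example}

\begin{example}\label{e3}
Let $E$ be the nonnegative cone of $C[0,1]$, with $\xi\equiv1$. Nonnegative functions of height $1/i$ with disjoint supports form a block summable harmonic sequence, and $H_E\equiv1$.
\end{example}

\begin{example}\label{e4}
Intermediate profiles also occur. Fix $p>0$ and put $w_i:=(1+\log i)^{-p}$. Let $Z$ be the Lorentz space of sequences with $|z|:=\sum_iw_iz_i^*<\infty$, where $z^*$ is the decreasing rearrangement of the absolute values of the entries. Put
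$$Y=\R\times Z,\qquad E_p=\{(t,z):t\ge|z^-|\},\qquad\xi=(1,0),$$
where $z^\pm$ denote the positive and negative parts. Then $\|(t,z)\|=\max\{|z^+|+t,|z^-|-t\}$, so $E_p$ is normal. We claim that
\begin{equation}\label{lor}
2^{-p-1}\sum_{i\le N}\frac{w_i}i\le H_{E_p}(N)\le\sum_{i\le N}\frac{w_i}i.
\end{equation}
The upper bound is given by $y_i=(0,\mathbf e_i/i)$, where $\mathbf e_i$ are the coordinate vectors. The $j$th block of this sequence has norm $O(j^{-p})$, so it is block summable if $p>1$.

For the lower bound, let $y_i=(t_i,z_i)$, $i\le N$, be harmonic. Choose injections $\pi_i$ with $|z_i^+|=\sum_lw_lz_i^+(\pi_i(l))$. Put $a(n):=\max\{w_iw_l:\pi_i(l)=n\}$, with $\max\emptyset=0$. Among any $n$ distinct pairs $(i,l)$, one has $\max\{i,l\}\ge\sqrt n$. Hence $a_n^*\le2^pw_n$, and
$$\sum_iw_i|z_i^+|\le\sum_i\sum_na(n)z_i^+(n)\le2^p\Big|\sum_iz_i^+\Big|.$$
Since $y_i\succeq(0,z_i^+)\succeq0$, we have $\|\sum_iy_i\|\ge|\sum_iz_i^+|$. Also $\|\sum_iy_i\|\ge\sum_it_i$. Averaging these two bounds and using $t_i+|z_i^+|=1/i$ proves \eqref{lor}.

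For $p\le1$ the profile is therefore unbounded. It is also $o(\log N)$, so $E_p$ has no bounded base by Example \ref{e1}.
\end{example}

\section{Global convergence}

We study the following algorithm. With $\beta_k=\beta_k^{PRP+}$ it is the method of \cite{LD}.

\noindent\rule{\linewidth}{1.5pt}
{\bf Algorithm TT-CG:} Three-term CG methods for problem \eqref{P}\\[-2mm]
\noindent\rule{\linewidth}{1.5pt}

\noindent{\bf Step 1.} Choose $x^0\in X$, $0<\rho<\sigma<1$, $\mu\ge0$ and one of the four formulas for $\beta_k$. Set $k\leftarrow0$.

\noindent{\bf Step 2.} If $\vartheta(x^k)=0$, stop. Otherwise define $d^k$ by \eqref{dir}.

\noindent{\bf Step 3.} Choose $\alpha_k>0$ satisfying \eqref{W1} and \eqref{W2} at $(x^k,d^k)$.

\noindent{\bf Step 4.} Set $x^{k+1}:=x^k+\alpha_kd^k$ and $k\leftarrow k+1$, and return to Step 2.\\[-2mm]
\noindent\rule{\linewidth}{1.5pt}

A \emph{run} is a sequence of iterates that the algorithm can produce. The algorithm is \emph{globally convergent} on a problem if every infinite run satisfies $\liminf_k\|\vartheta^k\|=0$. Let $\mathcal L:=\{x:\Phi(x)\preceq\Phi(x^0)\}$. The hypotheses are:
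\begin{itemize}
\item[$(H_1)$:] $J\Phi$ is $L$-Lipschitz on $X$.
\item[$(H_2)$:] $\Phi(x)\succeq\Phi(x^0)-\Delta\xi$ for all $x\in\mathcal L$.
\item[$(H_3)$:] $\mathcal L$ has diameter at most $M$.
\end{itemize}

The algorithm is well defined under $(H_2)$. By induction, \eqref{W2} and \eqref{desc} show that $\beta_k\ge0$ and $\lambda(x^k,d^k)<0$. Step sizes exist by the argument of \cite[Proposition 2.3]{LP26}. If $\lambda(x+td,d)\le\sigma\lambda(x,d)$ for $t\in[0,\alpha]$, integration gives \eqref{W1} with $\sigma$ in place of $\rho$. By $(H_2)$ this cannot hold for all $\alpha$, and the first $\alpha$ with $\lambda(x+\alpha d,d)=\sigma\lambda(x,d)$ is acceptable.

Put $\kappa:=\max\{\sigma,\mu\}$ and
$$g_k:=\|\vartheta^k\|,\quad\ell_k:=-\lambda(x^k,d^k),\quad u^k:=\frac{d^k}{\|d^k\|},\quad b_k:=\frac{\ell_k}{\|d^k\|},\quad s_k:=\|x^{k+1}-x^k\|.$$
By \eqref{W1}, \eqref{W2} and Lemma \ref{basic}(i),
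\begin{equation}\label{wolfe}
\Phi(x^k)-\Phi(x^{k+1})\succeq\rho s_kb_k\xi,\qquad(1-\sigma)b_k\le Ls_k,\qquad|\lambda(x^{k+1},d^k)|\le\kappa\ell_k.
\end{equation}

\begin{remark}\label{scale}
For $p,q>0$, replacing $\Phi$ by $p\,\Phi(q\,\cdot)$ and $x^k$ by $x^k/q$ maps runs to runs. It changes $(g_k,L,\Delta,M)$ into $(pqg_k,pq^2L,p\Delta,M/q)$.
\end{remark}

The key lemma extracts a harmonic sequence from any run that stays away from criticality. We state it in a form that also covers two-term methods.

\begin{lemma}\label{split}
Assume $(H_1)$ and $(H_2)$, and let $1\le N\le\infty$, $\varepsilon>0$ and $h\in(0,1]$. Consider $N$ steps satisfying \eqref{W1} and \eqref{W2} along $d^0=\vartheta^0$ and $d^k=\theta_k\vartheta^k+\beta_kd^{k-1}$. Suppose that there are numbers $\omega_k$ such that, for $k<N$,
$$g_k\ge\varepsilon,\qquad hg_k^2\le\omega_k\le\ell_k,$$
and, for $1\le k<N$,
$$0\le\beta_k\le\frac{\omega_k}{\omega_{k-1}},\qquad0\le\theta_k\le1+\frac{\beta_k|\lambda(x^k,d^{k-1})|}{g_k^2}.$$
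Then $E$ contains a harmonic sequence of length $N$ whose partial sums have norm at most $CL\Delta/\varepsilon^2$. The constant $C$ depends only on $\rho,\sigma,\mu$ and $h$.
\end{lemma}
\begin{proof}
By Remark \ref{scale}, we may assume $L=\varepsilon=1$. Put $\delta_k:=\|\Phi(x^k)-\Phi(x^{k+1})\|$ and $t_k:=\|d^k\|/\omega_k$. By \eqref{wolfe} and the hypotheses,
\begin{equation}\label{a1}
\delta_k\ge\rho s_kb_k\ge\rho(1-\sigma)b_k^2,\qquad t_kb_k=\ell_k/\omega_k\ge1,\qquad t_0\le1/h.
\end{equation}
Let $k+1<N$, and choose $v\in V$ with $\vartheta^{k+1}=-\nabla f_v(x^{k+1})$. Expanding $f_v$ at $x^{k+1}$ gives $\delta_k\ge s_k\ip{\vartheta^{k+1}}{u^k}-s_k^2/2$. Therefore
\begin{equation}\label{a2}
\ip{\vartheta^{k+1}}{u^k}\le c_k:=\frac{\delta_k}{s_k}+\frac{s_k}2,\qquad b_kc_k\le\Big(\frac1{1-\sigma}+\frac1{2\rho}\Big)\delta_k.
\end{equation}
With $K:=1/h+\kappa$, the hypotheses also give
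$$\frac{\beta_{k+1}\|d^k\|}{\omega_{k+1}}\le t_k,\qquad
\frac{\theta_{k+1}}{\omega_{k+1}}\le\frac1{hg_{k+1}^2}+\frac{\kappa\ell_k}{\omega_kg_{k+1}^2}\le\frac{Kt_kb_k}{g_{k+1}^2}.$$
Expand $\|d^{k+1}\|^2$ and use $g_{k+1}\ge1$, \eqref{a1} and \eqref{a2}. This yields
$$t_{k+1}^2\le t_k^2\big(1+2Kb_kc_k+K^2b_k^2\big)\le t_k^2(1+C\delta_k).$$
Enlarge $C$ so that $C\ge1/(h^2\rho(1-\sigma))$. Define $P_0:=1$ and $P_{k+1}:=P_k(1+C\delta_k)$. Then $t_k^2\le P_k/h^2$ for $k<N$, and \eqref{a1} gives
\begin{equation}\label{a3}
1\le t_k^2b_k^2\le CP_k\delta_k=P_{k+1}-P_k.
\end{equation}
In particular $P_k\ge k+1$, so the intervals $[P_k,P_{k+1})$ with $k<N$ contain all positive integers $i\le N$. For each integer $i\in[P_k,P_{k+1})$, put
$$y_i:=\frac{\Phi(x^k)-\Phi(x^{k+1})}{i\,\delta_k}.$$
Then $y_i\in E$ and $\|y_i\|=1/i$. By \eqref{a3}, the interval contains at most $2(P_{k+1}-P_k)$ integers, so the sum of their reciprocals is at most $2C\delta_k$. Hence
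$$\sum_{P_k\le i<P_{k+1}}y_i\preceq2C\big(\Phi(x^k)-\Phi(x^{k+1})\big).$$
We add these order inequalities over $k$. By $(H_2)$, every partial sum of $(y_i)$ lies between $0$ and $2C\Delta\xi$.
\end{proof}

\begin{theorem}\label{upper}
Assume $(H_1)$ and $(H_2)$, and let Algorithm TT-CG use the FR, CD or DY parameter. Every run with at least $N$ steps satisfies
$$\min_{0\le k<N}\|\vartheta(x^k)\|^2\le\frac{CL\Delta}{H_E(N)},$$
where $C$ depends only on $\rho,\sigma$ and $\mu$. If $E$ contains no bounded harmonic series, the algorithm is globally convergent.
\end{theorem}
\begin{proof}
We verify the hypotheses of Lemma \ref{split} with $h=1$. By \eqref{desc}, $\ell_k\ge g_k^2$ and hence $\beta_k^{CD}\le\beta_k^{FR}$. So $\omega_k=g_k^2$ is admissible for FR and CD. For DY, \eqref{desc} gives
\begin{equation}\label{dy}
\ell_k\ge g_k^2-\beta_k^{DY}\lambda(x^k,d^{k-1})=\beta_k^{DY}\ell_{k-1},
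\end{equation}
so $\omega_k=\ell_k$ is admissible. The estimate follows with $\varepsilon=\min_{k<N}g_k$. If an infinite run has $\liminf_kg_k>0$, then $\inf_kg_k>0$, and the lemma with $N=\infty$ produces a bounded harmonic series.
\end{proof}

\begin{remark}\label{two}
Lemma \ref{split} with $\theta_k=1$ gives the same conclusions for two classical methods under \eqref{W1} and \eqref{W2}. For the two-term DY method, \eqref{dy} still holds, and we take $\omega_k=\ell_k$ and $h=1/(1+\mu)$. For runs of the two-term FR method with sufficient descent $\ell_k\ge hg_k^2$, we take $\omega_k=hg_k^2$; the constant then also depends on $h$.
\end{remark}

The PRP parameter is small after a short step. This leads to a bound in which the cone does not appear.

\begin{theorem}\label{prp}
Assume $(H_1)$--$(H_3)$, and let Algorithm TT-CG use $\beta_k^{PRP+}$. If $\|\vartheta(x^k)\|\ge\varepsilon>0$ for $0\le k<N$, then
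$$N\le C\,\frac{L\Delta}{\varepsilon^2}\Big(1+\frac{LM}\varepsilon\Big)^2,$$
where $C$ depends only on $\rho,\sigma$ and $\mu$. In particular, the algorithm is globally convergent.
\end{theorem}
\begin{proof}
Again let $L=\varepsilon=1$. Put $B:=\sum_{k<N}b_k$, so that $B\ge b_0=g_0\ge1$. By \eqref{wolfe}, $(H_2)$ and the Cauchy-Schwarz inequality,
\begin{equation}\label{b1}
\sum_{k<N}s_kb_k\le\Delta/\rho,\qquad B\le C\sqrt{N\Delta}.
\end{equation}
For $1\le k<N$, \eqref{dir} and \eqref{wolfe} give
\begin{equation}\label{b2}
\|d^k-\beta_kd^{k-1}\|\le g_k+\kappa b_{k-1}\beta_k\|d^{k-1}\|.
\end{equation}
For unit vectors $u,u'$ and $p,p'\ge0$, the identity $\|pu-p'u'\|^2=(p-p')^2+pp'\|u-u'\|^2$ implies $2\|pu-p'u'\|\ge(p+p')\|u-u'\|$. Since $g_k\le\ell_k=b_k\|d^k\|$, \eqref{b2} yields $\|u^k-u^{k-1}\|\le2(b_k+\kappa b_{k-1})$. Summation by parts now bounds the length of the path:
\begin{equation}\label{b3}
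\sum_{k<N}s_k=\ip{u^{N-1}}{x^N-x^0}-\sum_{k=1}^{N-1}\ip{u^k-u^{k-1}}{x^k-x^0}\le(3+2\kappa)MB.
\end{equation}
Put $t_k:=\|d^k\|/g_k^2$, so that $t_0\le1$ and $t_kb_k\ge1$. Lemma \ref{basic}(i) gives $\beta_k\le s_{k-1}g_k/g_{k-1}^2$. With \eqref{b2}, we obtain
$$t_k\le1+t_{k-1}s_{k-1}(1+\kappa b_{k-1})\le t_{k-1}(b_{k-1}+s_{k-1}+\kappa s_{k-1}b_{k-1}).$$
Consequently,
$$1\le t_{N-1}b_{N-1}\le\prod_{k<N}(b_k+s_k+\kappa s_kb_k).$$
By the arithmetic-geometric mean inequality, \eqref{b1} and \eqref{b3},
$$N\le\sum_{k<N}(b_k+s_k+\kappa s_kb_k)\le C(1+M)\sqrt{N\Delta}+C\Delta.$$
Hence $N\le C(1+M)^2\Delta$ with a larger $C$.
\end{proof}

\section{Worst-case examples}

In this section $c$ and $C$ denote positive absolute constants, unless stated otherwise. Fix a smooth function $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. To \emph{join} $y$ to $y'$ over an interval means to use the function $(1-\psi)y+\psi y'$, with $[0,1]$ mapped affinely onto that interval.

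We first prove a converse of Lemma \ref{split}: every harmonic sequence can be turned into a slow run.

\begin{lemma}\label{real}
Let $\dim Y\ge2$, $\rho\le1/2$ and $1\le N\le\infty$. Let $(y_j)$ be a harmonic sequence of length $N$ whose partial sums have norm at most $H$. Then there are $\Phi\in C^\infty(X,Y)$ and $x^0\in X$ satisfying $(H_1)$ and $(H_2)$ with $L=C$ and $\Delta=CH$, and a run with at least $N$ steps, with the following properties. All steps are exact, the FR, CD and DY parameters coincide, and $\|\vartheta^k\|\ge1/100$ throughout. One may take either
\begin{enumerate}
\item[\rm(a)] $X=\R^2$; or
\item[\rm(b)] $X=\R^{N+1}$ ($X=\ell^2$ if $N=\infty$), and then $(H_3)$ holds as well, with $M=600\sqrt H$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Step 1: normalization.} For each $j$ there is $\hat y_j$ with
\begin{equation}\label{hat}
\{\ip v{\hat y_j}:v\in V\}=[0,1],\qquad0\preceq\hat y_j\preceq2jy_j.
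\end{equation}
Indeed, the range of $\ip v{jy_j}$ over $V$ is an interval $[t,1]$ with $t\ge0$. If $t\le1/2$, take $\hat y_j=(jy_j-t\xi)/(1-t)$. Otherwise take any $y\notin\R\xi$. It is not constant on $V$, so a linear combination $\hat y_j$ of $y$ and $\xi$ has range $[0,1]$. Then $\hat y_j\preceq\xi\preceq2jy_j$.

\smallskip
\emph{Step 2: local pieces.} All steps of the run will be exact, with $\lambda(x^k,d^k)=-\|\vartheta^k\|^2$. The third term then vanishes, and the three parameters equal $\|\vartheta^k\|^2/\|\vartheta^{k-1}\|^2$. We will have $\|\vartheta^0\|=1/100$ and $\|\vartheta^k\|=1$ for $k\ge1$. Thus $\beta_1=10^4$ and $\beta_k=1$ for $k\ge2$. We call $\beta_kd^{k-1}$ the \emph{momentum} at $x^k$.

The run is assembled from pieces. A piece has an entry point $z$, finitely many iterates within distance $2$ of $z$, and a smooth model $Q:X\to Y$ with $Q(z)=0$. The model and its first two derivatives are bounded by $C$ on the ball $B(z,4)$. The objective will equal $W+Q$ on $B(z,3)$, for a constant $W\in Y$ called the \emph{level} of the piece.

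The \emph{starting piece} consists of $z=x^0$ alone. It has level $0$ and model $Q(x)=-\ip a{x-z}\xi/100$, where $a$ is a unit vector. Thus $d^0=a/100$, and the momentum at $x^1$ is $100a$.

Every other piece is entered with momentum $Aa$, where $\|a\|=1$ and $A\ge100$. It depends on a unit vector $a'\perp a$, which we are free to choose.

The $j$th \emph{growth piece} lengthens the momentum at the expense of $y_j$. Put
$$n:=\big\lfloor A\sqrt{3/(j+2)}\big\rfloor,\qquad\gamma:=n/A\le1,\qquad p:=\ip a{x-z},\qquad q:=\ip{a'}{x-z},$$
and
$$Q(x):=(p^2/2-q)\,\xi-\gamma p\,\hat y_j.$$
By \eqref{hat}, the gradients $\nabla f_v(x)$ fill the segment $\{(p-\gamma\tau)a-a':0\le\tau\le1\}$. Hence
$$\vartheta(x)=a'\quad\text{if }0\le p\le\gamma,\qquad\lambda(x,Aa+ia')=Ap-i.$$
The iterates of the piece are
$$z+\frac iA\,a+\frac{i(i+1)}{2A^2}\,a',\qquad i=0,\dots,n.$$
At the $i$th of them the momentum is $Aa+ia'$. The value of $\lambda$ on it is $0$, so the incoming step is exact. The new direction is $Aa+(i+1)a'$, on which $\lambda=-1$. For $i<n$, the step size $A^{-2}$ leads to the next iterate and lowers $Q$ by $\xi/(2A^2)+(\gamma/A)\hat y_j$. So \eqref{W1} holds.

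Over the whole piece, $Q$ decreases by
\begin{equation}\label{cost}
\frac n{2A^2}\,\xi+\gamma^2\hat y_j\preceq\frac\xi{2A}+6y_j.
\end{equation}
The direction turns towards $a'$ by $\arctan((n+1)/A)<\pi/3$. The squared length of the last direction is
\begin{equation}\label{gain}
A^2+(n+1)^2\ge A^2\,\frac{j+5}{j+2}.
\end{equation}

A \emph{turning piece} steers the direction towards a prescribed unit vector $a^*$. Choose $a'$ so that $a^*=a\cos\omega+a'\sin\omega$ with $0\le\omega\le\pi$, and put $o:=z+a'$. Let $Q(x):=(\|x-o\|-1)\xi$ for $\|x-o\|\ge1/2$, extended smoothly and radially inside. Each step ends at the foot of the perpendicular from $o$ to the search line, and so it is exact.

At the $i$th iterate $x$ of this piece, put $r:=\|x-o\|$. The momentum is orthogonal to $\vartheta(x)=(o-x)/r$ and has length $\sqrt{A^2+i}$. The new direction thus has $\lambda=-1$, and it is turned by $\omega_i:=\arctan(1/\sqrt{A^2+i})\le1/A$, always in the same sense. The step lowers $r$ by
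$$r(1-\cos\omega_i)\ge\tfrac12r\sin^2\omega_i=\tfrac12\alpha|\lambda(x,d)|,$$
so \eqref{W1} holds. Since $\sum_i\omega_i=\infty$, we may end the piece at the first iterate where the total turn reaches $\omega$. The last direction then makes an angle of at most $1/A$ with $a^*$, and its length exceeds $A$. The total decrease of $r$ is at most $\pi/(2A)$. So the iterates stay in the region $r>1/2$, and $Q$ decreases by at most $2\xi/A$.

\smallskip
\emph{Step 3: connecting the pieces.} From the last iterate of a piece we take a step of some length $\Lambda$ along the current direction. Its end point is the entry point of the next piece. This step is exact, as checked above. If the next piece is entered with momentum of length $A$, the step has $\alpha|\lambda(x,d)|=\Lambda/A$. We define the level of the next piece as the last objective value minus $\Lambda\xi/(2A)$, so that \eqref{W1} holds.

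We use the growth pieces in the order $j=1,2,\dots$, one for each term of the harmonic sequence. Let $A_j$ be the length of the momentum on entering the $j$th one. By \eqref{gain},
\begin{equation}\label{sumA}
A_j^2\ge10^4\,\frac{(j+2)(j+3)(j+4)}{60}\ge j^3,\qquad\sum_j\frac1{A_j}\le C.
\end{equation}
It remains to place the pieces and to define $\Phi$ between them. Put $\chi_z(x):=\psi(4-\|x-z\|)$, and note that $H\ge1$.

\smallskip
\emph{Step 4: case {\rm(a)}.} Start with $a=(1,0)$. Use no turning pieces, and take $\Lambda=20$ for every connecting step. In each growth piece choose the sign of $a'$ so that the direction begins by turning towards $(1,0)$; either sign will do if $a=(1,0)$. All directions then make an angle of at most $\pi/3$ with $(1,0)$. So the first coordinates of consecutive entry points increase by at least $10$.

By \eqref{cost} and \eqref{sumA}, all levels lie between $-CH\xi$ and $0$, and consecutive levels differ by at most $C$ in norm. Let $\overline W:\R\to Y$ equal the level of each piece within distance $4$ of the first coordinate of its entry point. Join consecutive levels over the gaps, which have length at least $2$, and extend $\overline W$ constantly to any remaining half-line. The map
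$$\Phi(x):=\overline W(x_1)+\sum_{\text{pieces}}\chi_z(x)Q(x)$$
equals $W+Q$ on each ball $B(z,3)$. Its second derivative is bounded by $C$, and $\Phi\succeq-CH\xi$.

\smallskip
\emph{Step 5: case {\rm(b)}.} Let $\mathbf e_0,\mathbf e_1,\dots$ be an orthonormal basis of $X$, and put $R:=200\sqrt H$. Start at $x^0=R\mathbf e_0$, and let the first step end at $R\mathbf e_1$. After the $j$th growth piece, if $j<N$, take a step of length $20$ to the entry point $z$ of a turning piece. Give this piece the target $a^*=(R\mathbf e_{j+1}-z)/\Lambda$, where $\Lambda:=\|R\mathbf e_{j+1}-z\|$. Leave it by a step of length $\Lambda$, which ends at the entry point of the next growth piece.

Suppose that the $j$th growth piece is entered within distance $2+R/50$ of $R\mathbf e_j$. The balls of radius $4$ of this piece and of the following turning piece are then disjoint and contained in $B(R\mathbf e_j,R/4)$. Hence $\Lambda\le2R$, and the next entry point is within distance $2+\Lambda/100\le2+R/50$ of $R\mathbf e_{j+1}$. By induction this holds for all $j$.

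Let $W_j$ be the level of the first piece near $R\mathbf e_j$. By \eqref{cost} and \eqref{sumA}, $\|W_j\|\le6H+CR\le CH$. The level $W$ of any piece near $R\mathbf e_j$ satisfies $\|W-W_j\|\le C$. Define
$$\Phi(x):=\xi+\sum_j\Big[\psi\Big(2-\frac{4\|x-R\mathbf e_j\|}R\Big)(W_j-\xi)+\sum_{\text{pieces near }R\mathbf e_j}\chi_z(x)\big(W-W_j+Q(x)\big)\Big].$$
This map equals $W+Q$ on each ball $B(z,3)$. The $j$th term vanishes outside $B(R\mathbf e_j,R/2)$, and these balls are uniformly separated. So $\Phi$ is smooth, its second derivative is bounded by $C+CH/R^2\le C$, and $\Phi\succeq-CH\xi$. Outside these balls $\Phi=\xi$, whereas $\Phi(x^0)=0$. Hence $\mathcal L$ has diameter at most $3R$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $\dim Y\ge2$ and $\rho\le1/2$, and let Algorithm TT-CG use the FR, CD or DY parameter.
\begin{enumerate}
\item[\rm(i)] For all $N\ge1$ and $L,\Delta>0$,
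$$\frac{c\,L\Delta}{H_E(N)}\le\sup\ \min_{0\le k<N}\|\vartheta(x^k)\|^2\le\frac{C_{\rho,\sigma,\mu}\,L\Delta}{H_E(N)}.$$
The supremum is over all problems satisfying $(H_1)$ and $(H_2)$ and all runs with at least $N$ steps. Both bounds remain true if we require $X=\R^2$. They also remain true if we require $X=\R^{N+1}$ and $(H_3)$ with $M=C\sqrt{\Delta/L}$.
\item[\rm(ii)] The following statements are equivalent:
\begin{enumerate}
\item[\rm(1)] $E$ contains no bounded harmonic series;
\item[\rm(2)] the algorithm is globally convergent whenever $(H_1)$ and $(H_2)$ hold;
\item[\rm(3)] it is globally convergent whenever $X=\R^2$ and $(H_1)$ and $(H_2)$ hold;
\item[\rm(4)] it is globally convergent whenever $X=\ell^2$ and $(H_1)$--$(H_3)$ hold.
\end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
Theorem \ref{upper} gives the upper bound and the implication from (1) to (2). For the lower bound, apply Lemma \ref{real} with $H=2H_E(N)$ and rescale by Remark \ref{scale}. Clearly (2) implies (3) and (4). If (1) fails, the two cases of Lemma \ref{real} with $N=\infty$ show that (3) and (4) fail.
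\end{proof}

Table \ref{tab} combines the theorem with Examples \ref{e2}--\ref{e4}. For comparison, on the class with $M=C\sqrt{\Delta/L}$, Theorem \ref{prp} gives the three-term PRP method the bound $O(N^{-1/2})$ in every row.

\begin{table}[ht]
\centering
\caption{Worst-case order of $\min_{k<N}\|\vartheta(x^k)\|^2/(L\Delta)$ for the FR-type methods, in the setting of Theorem \ref{main} and for $N\ge3$. For $E_p$ the constants also depend on $p$.}\label{tab}
\vspace{5pt}
\begin{tabular}{lcc}
\toprule
Cone & Order & Always convergent\\
\midrule
second-order cone, any dimension & $1/\log N$ & yes\\
$\R^m_+$, or $m\times m$ semidefinite cone & $m/(m+\log N)$ & yes\\
$E_p$ with $0<p<1$ & $(\log N)^{p-1}$ & yes\\
$E_1$ & $1/\log\log N$ & yes\\
$E_p$ with $p>1$ & $1$ & no\\
nonnegative cone of $C[0,1]$ & $1$ & no\\
\bottomrule
\end{tabular}
\end{table}

The objectives in Lemma \ref{real} are nonconvex, and the line search has a choice among several exact steps. For the cones in the last two rows of the table, failure needs neither feature.

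\begin{theorem}\label{convex}
Suppose that $E$ contains a block summable harmonic sequence. Then there are $\Phi:\R^2\to Y$ and $x^0\in\R^2$ with the following properties.
\begin{enumerate}
\item[\rm(i)] $J\Phi$ is Lipschitz. The functions $f_v$, $v\in V$, are strongly convex with a common modulus, and all of them are minimized at the origin.
\item[\rm(ii)] Exact step sizes exist and are unique. The FR method with exact line search, started at $x^0$, satisfies $\|x^k\|>1$ and $\|\vartheta(x^k)\|\ge1/4$ for all $k$.
\end{enumerate}
\end{theorem}
\begin{proof}
On a radial function the FR iteration conserves an angular momentum. We perturb a radial function so that this quantity grows fast enough to keep the iterates out of the unit disc. We use polar coordinates $(r,\phi)$, with orthonormal frame $e_r,e_\phi$.

\smallskip
\emph{Step 1: periodic functions with small mean.} Let $(y_i)$ be the given sequence, and put $\bar y_j:=2^{-j}\sum_{2^j\le i<2^{j+1}}iy_i$. This vector lies between $0$ and twice the $j$th block sum, so $\sum_j\|\bar y_j\|<\infty$. The numbers $\eta_j:=2^{-j}\sum_{i=0}^{j+1}2^i\|\bar y_i\|$ satisfy
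\begin{equation}\label{eta}
\sum_j\eta_j<\infty,\qquad\eta_j\ge\max\{2^{-j},\|\bar y_j\|,\|\bar y_{j+1}\|\},\qquad\eta_{j+1}\ge\eta_j/2.
\end{equation}
Let $Z_j:\R\to E$ have period $2\pi2^{-j}$ and join the $2^j$ unit vectors $iy_i$ of the $j$th block cyclically, over intervals of equal length. Its mean is $\bar y_j$, so $G_j(t):=\int_0^t(Z_j-\bar y_j)$ has the same period. We have
\begin{equation}\label{ZG}
\tfrac12\le\|Z_j(t)\|\le1,\qquad\|Z_j'(t)\|\le C4^j,\qquad\|G_j(t)\|\le2\pi2^{-j}\|\bar y_j\|.
\end{equation}
The first inequality holds because the norm is monotone on $E$. The last holds because, over one period, both $\int_0^tZ_j$ and $t\bar y_j$ lie between $0$ and $2\pi2^{-j}\bar y_j$.

\smallskip
\emph{Step 2: the objective.} Let $B\ge1$ be an absolute constant, fixed in Step 5, and put $r_j:=1+B\sum_{i\ge j}\eta_i$. Let $J\ge3$ be a large integer with $r_J\le2$, and put $R:=7\cdot16^J$. The constants $c$ and $C$ below do not depend on $B$ or $J$.

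For $j\ge J$, let $\chi_j$ join $0$ to $1$ over $[r_{j+1},r_j]$. If $j>J$, let it join $1$ to $0$ over $[r_j,r_{j-1}]$. Let $\chi_J$ equal $1$ on $[r_J,2R]$ and join $1$ to $0$ over $[2R,3R]$. Elsewhere these functions vanish. They sum to $1$ on $(1,2R]$, and at most two are nonzero at any point. By \eqref{eta}, $|\chi_j'(r)|\le C2^j/r$ and $|\chi_j''(r)|\le C4^j/r^2$. Define
$$\Gamma(x):=\sum_{j\ge J}8^{-j}\chi_j(r)\,G_j(\phi+\log r).$$
By \eqref{ZG}, the $j$th term and its first derivative have norm at most $C8^{-j}$, and its second derivative has norm at most $C2^{-j}/r^2$. These bounds tend to zero as the supports approach the unit circle. So $\Gamma$ is of class $C^2$ on $\R^2$ and vanishes for $r\le1$. For large $J$,
$$\|\Gamma(x)\|\le1,\qquad\|\Gamma''(x)\|\le\frac1{2(1+r)^2}.$$

Let $\varphi(0)=0$ and $\varphi'(r)=r/(1+r)+r/R$. Put $x^0:=(4R,R)$ and $A:=\varphi'(\|x^0\|)/\|x^0\|$, and define
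$$\Phi(x):=\Big(\varphi(r)+\frac A2\max\{0,x_1-x_2-2R\}^2\Big)\xi-\Gamma(x).$$
The term with the maximum is convex and vanishes for $r\le\sqrt2R$. The eigenvalues of the Hessian of $\varphi(\|x\|)$ lie between $(1+r)^{-2}+1/R$ and $2$. Hence $J\Phi$ is Lipschitz, and each $f_v$ is strongly convex with modulus $1/R$. On the disc $r\le4$ the modulus is at least $1/50$. Also $\nabla f_v(0)=0$, which proves (i).

For $d\ne0$, the function $\alpha\mapsto\lambda(x+\alpha d,d)$ is continuous, strictly increasing and unbounded. So the exact step along a descent direction exists and is unique, and it decreases every $f_v$.

\smallskip
\emph{Step 3: the steepest descent direction.} Let $1<r\le\sqrt2R$. Define the \emph{layer} $j$ of $x$ by $j=J$ if $r>r_{J+1}$, and by $r_{j+1}<r\le r_j$ otherwise. Only the terms $j$ and $j+1$ of $\Gamma$ contribute at $x$. Since $\nabla(\phi+\log r)=(e_r+e_\phi)/r$, we have
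\begin{equation}\label{grad}
\nabla f_v(x)=\varphi'(r)e_r-\tau_v(e_r+e_\phi)+\zeta_v,\qquad
\tau_v:=\frac1r\sum_{i=j}^{j+1}8^{-i}\chi_i(r)\ip v{Z_i(\phi+\log r)}\ge0.
\end{equation}
Here $\zeta_v$ collects the terms containing $\chi_i\bar y_i$ and $\chi_i'G_i$. Put $\tau:=\max_{v\in V}\tau_v$. One of $\chi_j(r)$ and $\chi_{j+1}(r)$ is at least $1/2$, so \eqref{eta} and \eqref{ZG} give
\begin{equation}\label{tau}
\frac{8^{-j}}{32r}\le\tau\le\frac{8^{-j}}r,\qquad\|\zeta_v\|\le\frac{C8^{-j}\eta_j}r.
\end{equation}
Take $J$ so large that always $\tau\le1/100$ and $\|\zeta_v\|\le\tau/10$. Since $1/2\le\varphi'(r)\le3$, it follows that
\begin{equation}\label{size}
\|\nabla f_v(x)-\varphi'(r)e_r\|\le\tfrac1{50},\qquad\tfrac14\le\|\vartheta(x)\|\le4,\qquad\|\nabla f_v(x)\|\le2\|\vartheta(x)\|.
\end{equation}
A gradient with $\tau_v=\tau$ has norm at most $\sqrt{(\varphi'(r)-\tau)^2+\tau^2}+\tau/10\le\varphi'(r)-0.8\tau$. Every gradient has norm at least $\varphi'(r)-\tau_v-\tau/10$. So the gradient of least norm has $\tau_v\ge0.7\tau$, and $\ip{\vartheta(x)}{e_\phi}\ge0.6\tau$. Writing $x\wedge w:=x_1w_2-x_2w_1$, we conclude that
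\begin{equation}\label{torque}
\frac{x\wedge\vartheta(x)}{\|\vartheta(x)\|^2}\ge c\,8^{-j}.
\end{equation}

\smallskip
\emph{Step 4: the angular momentum and the first step.} Put $w^k:=d^k/\|\vartheta^k\|^2$ and $I_k:=x^k\wedge w^k$. The FR recurrence reads $w^k=w^{k-1}+\vartheta^k/\|\vartheta^k\|^2$. Since $x^k-x^{k-1}$ is parallel to $w^{k-1}$,
\begin{equation}\label{ang}
I_k=I_{k-1}+\frac{x^k\wedge\vartheta^k}{\|\vartheta^k\|^2}.
\end{equation}
At $x^0$ all gradients equal $A(4R,R)+AR(1,-1)=(5AR,0)$, and $5\le5AR\le7$. Hence $I_0\ge R/7=16^J$. The point $x^1$ lies on the line $x_2=R$, so $\|x^1\|\ge R$.

By exactness and convexity, $x^1$ minimizes some $f_v$ on this line. For this $v$ and all $k\ge1$,
$$\varphi(\|x^k\|)-1\le f_v(x^k)\le f_v(x^1)\le f_v(0,R)\le\varphi(R)+1.$$
Since $\varphi'\ge1$ on $[R,\infty)$, we obtain $\|x^k\|\le R+2\le\sqrt2R$. So Step 3 applies at $x^k$ whenever $k\ge1$ and $\|x^k\|>1$.

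\smallskip
\emph{Step 5: an invariant inequality.} Let $\Psi:(1,\infty)\to[J,\infty)$ be the piecewise linear function with $\Psi(r_j)=j$ for $j\ge J$ and $\Psi=J$ on $[r_J,\infty)$. It is nonincreasing. We prove by induction that
\begin{equation}\label{inv}
\|x^k\|>1\quad\text{and}\quad I_{k-1}\ge16^{\Psi(\|x^k\|)}\qquad(k\ge1).
\end{equation}
Together with \eqref{size}, this gives (ii). The case $k=1$ was shown in Step 4.

Assume \eqref{inv} for some $k$. Put $r:=\|x^k\|$, and let $j$ be the layer of $x^k$. By \eqref{torque} and \eqref{ang},
\begin{equation}\label{Ik}
I_k-I_{k-1}\ge c\,8^{-j},\qquad I_k\ge16^j>300.
\end{equation}
In particular, the induction step is complete if $\|x^{k+1}\|\ge\min\{r,2\}$.

Put $u:=w^k/\|w^k\|$ and $\nu:=-\ip u{e_r}$, where the frame is taken at $x^k$. The distance from the origin to the search line is
$$I_k/\|w^k\|=r\ip u{e_\phi}>0.$$
We may therefore assume that $\nu>0$ and that this distance is less than $2$. Exactness gives $\lambda(x^k,w^{k-1})=0$, so $\lambda(x^k,w^k)\ge-2$ by \eqref{size}. Since $\|w^k\|>I_k/2$,
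\begin{equation}\label{slope}
\lambda(x^k,u)\ge-4/I_k.
\end{equation}
On the other hand, \eqref{size} gives $\lambda(x^k,u)\le-\nu/2+1/50$. Hence $\nu<1/2$ and $\ip u{e_\phi}>\sqrt3/2$. It follows that $r<3$ and $\ip u{e_r+e_\phi}>0$.

Now we use the sign $\tau_v\ge0$. By \eqref{grad} and \eqref{tau},
$$\lambda(x^k,u)\le-\nu/2+C8^{-j}\eta_j.$$
Since $1/I_k\le16^{-j}\le8^{-j}\eta_j$, comparison with \eqref{slope} yields $\nu\le C8^{-j}\eta_j$. Strong convexity on the disc of radius $4$ gives $\lambda(x^k+su,u)\ge-4/I_k+s/50$ for $0\le s\le1$. So the step length satisfies $s_k\le200/I_k$. By \eqref{Ik},
$$r-\|x^{k+1}\|\le s_k\nu\le C_1\eta_j\,\frac{I_k-I_{k-1}}{I_k}$$
with an absolute constant $C_1\ge1$.

We fix $B:=6C_1$. The right-hand side is then less than $B\eta_{j+1}=r_{j+1}-r_{j+2}$, so $\|x^{k+1}\|>r_{j+2}>1$. By \eqref{eta}, $\Psi$ is $2/(B\eta_j)$-Lipschitz on $[r_{j+2},r]$. Therefore
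$$\Psi(\|x^{k+1}\|)-\Psi(r)\le\frac13\,\frac{I_k-I_{k-1}}{I_k}\le\frac{\log(I_k/I_{k-1})}{\log16}.$$
This proves \eqref{inv} for $k+1$.
\end{proof}

\begin{remark}
The problem in Theorem \ref{convex} satisfies $(H_1)$--$(H_3)$. By strong convexity, an exact step of length $s$ along any descent direction lowers every $f_v$ by at least $s^2/(2R)$. Such a step therefore satisfies \eqref{W1} for $\rho\le1/(2RL)$. By Theorem \ref{prp}, the method with $\beta_k^{PRP+}$ converges on this problem from the same starting point and with the same exact line search.
\end{remark}

\section{Final remarks and future directions}

Lemmas \ref{split} and \ref{real} show that slow runs of the FR, CD and DY methods and harmonic sequences with small sum can each be converted into the other. This gives the worst-case rate of these methods for every cone considered, and it characterizes the cones on which they always converge. The third term restores sufficient descent, but it cannot remove the dependence on the cone, because it vanishes along the worst-case runs. On bounded level sets, using the PRP parameter does remove it.

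Several questions remain. First, our lower bounds use the normalization $V=\{v\in E^*:\ip v\xi=1\}$ and the restriction $\rho\le1/2$. Other generators of $E^*$ give other steepest descent directions, which we have not treated. Second, if $X$ is finite-dimensional and the level set is bounded, our sufficient condition for convergence and our counterexample do not quite meet. They leave open the cones that contain a bounded harmonic series but no block summable harmonic sequence. Finally, Theorem \ref{convex} concerns the FR parameter only, and we do not know whether the CD and DY methods can fail on strongly convex problems with exact line search.

\end{document}
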